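# Accuracy of Inconsistency Measures as Progress Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

If an inconsistency measure drives the progress bar of a cleaning system, how far can the bar be from the truth? We study a cleaner that carries out a minimum repair by unit-cost tuple deletions, under denial constraints with at most $d$ atoms. When a fraction $\rho$ of the work remains, the linear-relaxation measure of Livshits et al. retains a fraction of its initial value between $\rho/(d-(d-1)\rho)$ and $\min\{1,d\rho/(1+\rho)\}$.

We prove that both curves are optimal at every point, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. In the worst case over such constraints, neither is improved by any tractable measure that satisfies positivity and bounded continuity and never grows under deletion.

We also determine how much credit a single optimal deletion can be guaranteed when $d\ge3$. A new rational and tractable measure drops by $\Omega(\tau^{2-d})$, where $\tau$ is the minimum repair cost. Unless $\mathrm P=\mathrm{NP}$, no rational and tractable measure has a better exponent.

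## 1 Introduction

Livshits, Kochirgan, Tsur, Ilyas, Kimelfeld and Roy [13] propose four properties for database inconsistency measures: positivity, monotonicity, bounded continuity and progression. Progress indication is one of their main applications. For denial constraints (DCs) and tuple deletions, the cost $\mathcal I_{\mathcal R}$ of a minimum repair has all four properties but is NP-hard to compute. Its linear relaxation $\mathcal I^{\mathrm{lin}}_{\mathcal R}$ has all four and is tractable.

Progression promises that *some* operation lowers the measure. A cleaning system, however, chooses its own operations. The least one might ask of a progress bar is that it be accurate when those choices are perfect. The four properties do not ensure this.

**Example 1.** A patient record has the facts $\mathit{Takes}(i)$ for $i=1,\dots,4$, and $\mathit{Clash}(i,j)$ for all $i<j$. The constraint is
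$$\forall x,y\ \neg[\mathit{Clash}(x,y)\wedge \mathit{Takes}(x)\wedge \mathit{Takes}(y)].$$
A minimum repair deletes three facts, for example $\mathit{Clash}(1,2)$, $\mathit{Takes}(3)$ and $\mathit{Takes}(4)$. After the first deletion, a third of the work is done. Yet $\mathcal I^{\mathrm{lin}}_{\mathcal R}$ equals $2$ both before and after it. ∎

We ask how large such errors can be, and whether another tractable measure could avoid them.

**Contributions.** Throughout, operations are unit-cost deletions and each DC has at most $d$ atoms.

**(1) The accuracy of the linear relaxation:** We bound the reading of $\mathcal I^{\mathrm{lin}}_{\mathcal R}$ between two explicit functions of the remaining work (Theorem 1). The case $d=2$ covers functional dependencies (FDs) and all constraints in the experiments of [13]. There, the error is at most $3-2\sqrt2$, or about 17 percentage points.

**(2) Optimality among tractable measures:** Assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Consider any tractable measure with positivity and bounded continuity that never grows under deletion. In the worst case over constraint sets, it improves neither bound at any point, however large its continuity constant (Theorem 2). In particular, for $d\ge3$ it can stay almost still while a fraction $(d-2)/(d-1)$ of a minimum repair is carried out.

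**(3) A measure that reacts to every optimal deletion:** For $d\ge3$, we give a tractable measure with all four properties that drops by $\Omega(\mathcal I_{\mathcal R}^{\,2-d})$ at each optimal deletion. The exponent is the best possible unless $\mathrm P=\mathrm{NP}$ (Theorems 3 and 4).

**Other related work.** Earlier work concerns the approximation of the repair cost of one database. Bertossi [4] obtains the ratio $d$, and Miao et al. [14] obtain ratios below $2$ for fixed FD sets. Under UGC, the ratio $d$ is optimal for hypergraph vertex cover, by Khot and Regev [11] and, for almost $d$-partite hypergraphs, by Bansal and Khot [3]. We build on those reductions. They do not directly give Theorem 2, since a reading compares two values of a measure that may be a poor approximation. A proof of UGC appeared in a recent preprint [18]. We keep it as an explicit hypothesis.

For $d=2$, our Lemma 1 follows from the persistency of the vertex-cover relaxation [9, 16]. For larger $d$, the closest result that we know is the lossy kernel of Fomin et al. [8], which uses the relaxation to shrink an instance at a loss of $d-(d-1)/d$. Other borrowed techniques are credited where they are used.

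Section 2 fixes the terminology. Section 3 treats accuracy, Section 4 treats individual deletions, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

**Constraints and repairs.** A DC forbids a conjunction of relational atoms and comparisons. A finite set $\Sigma$ of DCs has *width* $d$ if each DC has between $1$ and $d$ relational atoms. We assume $d\ge2$ and usually omit $\Sigma$ from the notation.

A *conflict* of a database $D$ is a minimal inconsistent subset. It has at most $d$ facts. A *cover* is a set of facts that meets every conflict, so that deleting it repairs $D$. We write $\tau(D)=\mathcal I_{\mathcal R}(\Sigma,D)$ for the minimum size of a cover, and
$$\tau^*(D)=\mathcal I^{\mathrm{lin}}_{\mathcal R}(\Sigma,D)=\min\Big\{\sum_{v\in D}x_v \;\Big|\; x\ge0,\ \ x(e):=\sum_{v\in e}x_v\ge1\text{ for every conflict } e\Big\}.$$
We use three standard facts:

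- $\tau^*\le\tau\le d\tau^*$.
- A deletion lowers each of $\tau$ and $\tau^*$ by an amount in $[0,1]$.
- Deleting $v$ lowers $\tau^*$ by at least $x_v$, for every optimal $x$.

**Properties of measures.** A measure $\mathcal I$ is nonnegative, vanishes on consistent databases, and is invariant under equivalence of constraints. It is *rational* if it has the following properties from [13].

- *Positivity:* $\mathcal I(D)>0$ for inconsistent $D$.
- *Monotonicity:* strengthening $\Sigma$ does not lower $\mathcal I$.
- *Bounded continuity:* for some $\delta\ge1$, if a deletion lowers $\mathcal I$ by $a>0$ on one database, then every inconsistent database has a deletion that lowers $\mathcal I$ by at least $a/\delta$.
- *Progression:* every inconsistent database has a deletion that lowers $\mathcal I$.

A measure is *tractable* if it is computable in polynomial time for fixed $\Sigma$. It is *deletion-monotone* if $D'\subseteq D$ implies $\mathcal I(D')\le\mathcal I(D)$. This is the monotony postulate used by Parisi and Grant [19], and both $\tau$ and $\tau^*$ satisfy it.

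**Proposition 1.** *If $\mathcal I$ satisfies positivity and bounded continuity with constant $\delta$ for $\Sigma$, then there is $L>0$ such that $L\tau(D)/\delta\le\mathcal I(D)\le L\tau(D)$ for all $D$.*

*Proof.* We may assume that an inconsistent database $D_0$ exists. Let $L$ be the supremum of the drops caused by single deletions. Positivity gives $L>0$, and continuity gives $L\le\delta\,\mathcal I(D_0)$. Deleting a minimum cover proves the upper bound. Every inconsistent database has a deletion with drop at least $L/\delta$, and repeating such deletions takes at least $\tau(D)$ steps to reach consistency. This proves the lower bound. ∎

**Optimal runs.** An *optimal run* is a pair $(D,D')$ where $D$ is inconsistent and $D'$ is obtained by deleting part of a minimum cover. Equivalently, $D'\subseteq D$ and $\tau(D')=\tau(D)-|D\setminus D'|$. Its *remaining work* is $\tau(D')/\tau(D)$, and the *reading* of $\mathcal I$ is $\mathcal I(D')/\mathcal I(D)$. An *optimal deletion* is an optimal run that deletes one fact.

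## 3 Accuracy of Measures

For $\rho\in[0,1]$, define
$$\mathrm{low}_d(\rho)=\frac{\rho}{d-(d-1)\rho},\qquad \mathrm{up}_d(\rho)=\min\Big\{1,\frac{d\rho}{1+\rho}\Big\}.$$

### 3.1 The Linear Relaxation

**Theorem 1.** *Let $\Sigma$ have width $d$. On every optimal run with remaining work $\rho$, the reading of $\mathcal I^{\mathrm{lin}}_{\mathcal R}$ lies between $\mathrm{low}_d(\rho)$ and $\mathrm{up}_d(\rho)$.*

For example, halfway through a minimum repair under FDs, the reading is between $1/3$ and $2/3$. The integrality gap alone gives only the interval $[1/4,1]$. The upper bound rests on the following inequality, which holds for arbitrary deletions.

**Lemma 1.** *If $\Sigma$ has width $d$ and $D'\subseteq D$, then*
$$\tau(D)-(d-1)\,\tau(D')\ \le\ d\,\big(\tau^*(D)-\tau^*(D')\big).$$

*Proof.* We round with correlated thresholds, in the manner of [2]. Let $x$ be optimal for $\tau^*(D)$, and let $T'$ be a minimum cover of $D'$. Then $T=T'\cup(D\setminus D')$ covers $D$.

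Draw $\theta$ uniformly from $[0,1/d]$. Give the facts of $T$ the threshold $\theta$, and all other facts the threshold $(1-\theta)/(d-1)$, which is at least $1/d$. Let $U$ consist of the facts $v$ for which $x_v$ reaches its threshold. Every conflict meets $T$, so its thresholds sum to at most $1$. Hence, $U$ covers $D$.

Put $s_v=dx_v-\Pr[v\in U]$. For both kinds of threshold, $s_v\ge0$. We claim that every conflict $e$ of $D'$ satisfies
$$\sum_{v\in e}s_v\ \ge\ d-(d-1)\,|e\cap T'|.\tag{1}$$
If $|e\cap T'|\ge2$, the right side is at most zero. Otherwise $e\cap T'=\{t\}$, and we need $\mathbb E|e\cap U|\le d\,x(e)-1$. This is immediate if $|e|<d$. If $|e|=d$, then $e\subseteq U$ requires $1-x(e\setminus\{t\})\le\theta\le x_t$. This event has probability at most $d(x(e)-1)$, so
$$\mathbb E|e\cap U|\le d-1+d(x(e)-1)=d\,x(e)-1.$$

By duality, there are weights $y_e\ge0$ on the conflicts of $D'$ that sum to $\tau^*(D')$ and satisfy $\sum_{e\ni v}y_e\le1$ for all $v$. Using (1),
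$$d\tau^*(D)-\tau(D)\ \ge\ \sum_v s_v\ \ge\ \sum_e y_e\sum_{v\in e}s_v\ \ge\ d\tau^*(D')-(d-1)|T'|.\qquad∎$$

*Proof of Theorem 1.* Put $u=\tau^*(D')/\tau(D)$ and $w=(\tau^*(D)-\tau^*(D'))/\tau(D)$. The reading is $u/(u+w)$. The standard facts and Lemma 1 give
$$\rho/d\le u\le\rho,\qquad \max\Big\{0,\frac{1-(d-1)\rho}{d}\Big\}\le w\le1-\rho .$$
Substituting the extreme values yields the two bounds. ∎

### 3.2 Other Tractable Measures

Our main result is that the errors allowed by Theorem 1 are forced by tractability.

**Theorem 2.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For all $d\ge2$, $\rho\in(0,1)$ and $\eta>0$, there is a set $\Sigma$ of width $d$, consisting of FDs when $d=2$, with the following property. Let $\mathcal I$ be any measure that, for $\Sigma$, is tractable and satisfies positivity and bounded continuity.*

1. *Some optimal run has remaining work at least $\rho$ and reading at most $\mathrm{low}_d(\rho)+\eta$.*
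2. *If $\mathcal I$ is deletion-monotone, then some optimal run has remaining work at most $\rho$ and reading at least $\mathrm{up}_d(\rho)-\eta$.*

The set $\Sigma$ is chosen before the measure and its continuity constant. The measure need not be additive over independent parts of the database, and it may inspect values and identifiers.

The proof is in Appendix A. It follows a long chain of databases whose repair costs shrink geometrically. By Proposition 1, the measure must shrink at the same average rate, and the effect of $\delta$ fades as the chain grows. We then change the true progress made in one step, in a way that no small circuit can detect.

## 4 Individual Deletions

For $d=2$, Lemma 1 shows that every optimal deletion lowers $\mathcal I^{\mathrm{lin}}_{\mathcal R}$ by at least $1/2$. Example 1 shows that the drop can be zero for $d=3$.

### 4.1 Computational Complexity

For $d\ge3$, let $\sigma_d$ be the DC
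$$\forall x_1,\dots,x_{d-1}\ \neg[E(x_1,\dots,x_{d-1})\wedge V(x_1)\wedge\dots\wedge V(x_{d-1})].$$
Thus, $\sigma_3$ is the constraint of Example 1.

**Theorem 3.** *Let $d\ge3$, $c>0$ and $0\le\gamma<d-2$. Unless $\mathrm P=\mathrm{NP}$, no tractable measure for $\{\sigma_d\}$ satisfies positivity and bounded continuity and drops by at least $c\,\tau(D)^{-\gamma}$ at every optimal deletion from every database $D$.*

The proof is in Appendix B. It uses neither UGC nor deletion monotonicity.

### 4.2 A Rational and Tractable Measure

The exponent $d-2$ is attained by a small correction to the linear relaxation. Fix $d\ge3$, and let $\mathcal E(D)$ be the family of all inconsistent subsets of $D$ with at most $d$ facts. Including the nonminimal ones will ensure monotonicity.

For weights $y\ge0$ on $\mathcal E(D)$, write $y[S]=\sum_{e\supseteq S}y_e$ and $y[v]=y[\{v\}]$. For $K\ge1$, define
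$$h_K(D)=\max\Big\{\sum_{v\in D}\min\{K^{2-d},\,y[v]\}\ \Big|\ y\ge0,\ \ y[S]\le2K^{1-|S|}\text{ whenever }1\le|S|\le d-1\Big\}.$$
This is a linear program. For a rational number $0<\alpha\le1/(4d^2)$, let
$$\mathcal J(D)=\tau^*(D)+\alpha\,h_K(D),\qquad\text{where }K=d\tau^*(D)+1 .$$

**Theorem 4.** *The following hold for constraint sets of width $d\ge3$.*

1. *$\mathcal J$ is tractable, deletion-monotone and rational, with continuity constant $4d$.*
2. *$\tau^*\le\mathcal J\le(1+2d\alpha)\,\tau^*$.*
3. *Every optimal deletion from $D$ lowers $\mathcal J$ by at least $\alpha\,((d+1)\tau(D))^{2-d}$.*

The proof is in Appendix C. By the second item, $\mathcal J$ keeps the bounds of Theorem 1 up to a factor that can be made arbitrarily close to $1$.

## 5 Concluding Remarks

The linear relaxation was introduced in [13] as one way to combine rationality with tractability. Under the assumptions of Theorem 2, it is also a most accurate progress indicator in the worst case. Its failure to react to some optimal deletions can be removed, but for $d\ge3$ the guaranteed reaction must shrink with the repair cost unless $\mathrm P=\mathrm{NP}$.

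Our bounds are worst cases over all constraint sets of a given width. It remains open to find the best accuracy for each individual set, to base Theorem 2 on $\mathrm P\ne\mathrm{NP}$, and to determine the corresponding curves for attribute updates.

## A Proof of Theorem 2

We construct a sequence of hypergraphs, encode it by fixed constraints, and then apply the measure to chains of the resulting databases. Formulas are in 3CNF, and $[m]=\{1,\dots,m\}$.

### A.1 Known Tools

A *unique game* is a biregular bipartite graph on sides $X,Y$, with a permutation $\pi_{xy}$ of $[R]$ for each edge. A labeling $\sigma:X\cup Y\to[R]$ satisfies the edge if $\sigma(y)=\pi_{xy}(\sigma(x))$. We use the following equivalent form of UGC [11, 3]. For every $\zeta>0$, there are $R$ and a polynomial-time reduction from formulas to unique games such that:

- For a satisfiable formula, some labeling satisfies all edges incident to a set $Y'\subseteq Y$ with $|Y'|\ge(1-\zeta)|Y|$.
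- For an unsatisfiable formula, no labeling satisfies more than a fraction $\zeta$ of the edges.

Let $\Omega$ be a finite set with the uniform distribution, and let $f:\Omega^n\to[0,1]$. The noise operator $T_\theta$ keeps each coordinate with probability $\theta$ and resamples it otherwise. Let $\mathrm{Inf}^\theta_a(f)$ be the expected variance of $T_\theta f$ in coordinate $a$. This quantity is convex in $f$ and at most $1$. Moreover, $\sum_a\mathrm{Inf}_a^\theta(f)\le1/(1-\theta)$.

**Fact** (Mossel [15, Theorem 1.14 with Lemmas 2.9 and 6.2]). *Let $\nu$ be a distribution on $\Omega^k$ with uniform marginals, whose support is connected under changes of one entry. For every $\mu>0$, there are $\beta_0,\xi,\theta\in(0,1)$ such that the following holds for all $n$. If $f:\Omega^n\to[0,1]$ has mean at least $\mu$ and $\mathrm{Inf}_a^\theta(f)\le\xi$ for all $a$, then*
$$\mathbb E\prod_{p=1}^k f(w^p)\ge\beta_0,$$
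*where the columns $(w^1_a,\dots,w^k_a)$ are drawn independently from $\nu$.*

We take $\beta_0\le\mu^k$, so that the case $n=0$ is included.

### A.2 A Sequence of Hypergraphs

The next lemma extends the long-code reductions of [11, 3] to several formulas on one vertex set. It is important that $\beta$ does not depend on their number.

**Lemma 2.** *Assume UGC. For all $k\ge2$ and $\varepsilon\in(0,1)$, there is $\beta>0$ such that the following holds for every fixed $m$. From formulas $\varphi_1,\dots,\varphi_m$, one can compute in polynomial time a set $V$ with $|V|\ge1/\varepsilon$, a partition of $V$ into groups of size $k$, and multisets $G_0,\dots,G_m$ of $k$-tuples over $V$, such that:*

- *(a) Each entry of a random tuple of $G_j$ is uniform on $V$.*
- *(b) If $\varphi_j$ is satisfiable, then $V$ has a partition $T_0,\dots,T_k$ with $|T_0|\le\varepsilon|V|$. Each group lies in $T_0$ or has one element in each of $T_1,\dots,T_k$. Each tuple of $G_j,\dots,G_m$ meets $T_0$ or has one entry in each of $T_1,\dots,T_k$.*
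- *(c) If $\varphi_1,\dots,\varphi_j$ are unsatisfiable (where $j=0$ is allowed), then every $F:V\to[0,1]$ of mean at least $\varepsilon$ satisfies $\mathbb E_{(v_1,\dots,v_k)\in G_j}\prod_pF(v_p)\ge\beta$.*

*Proof.* Let $\Omega=\mathbb Z_k\times\mathbb Z_Q$, where $Q=\lceil2/\varepsilon\rceil$. The first component of an element is its *color*. An element is *wild* if its second component is $0$.

Define $\nu$ on $\Omega^k$ as follows. Draw the second components independently and uniformly. If some element is wild, draw the colors independently and uniformly. Otherwise, let the colors be a uniformly random permutation of $\mathbb Z_k$. The marginals are uniform. The support is connected, since it contains every tuple with a wild entry.

Take $\beta_0,\xi,\theta$ from the Fact with $\mu=\varepsilon/2$. Put $\beta=\varepsilon\beta_0/4$ and $\ell=1/(1-\theta)$. Given $m$, choose $\zeta\le\varepsilon/2$ with $4m\ell\zeta/\xi^2\le\varepsilon/4$.

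Reduce each $\varphi_i$ to a unique game on $X_i,Y_i$. Let $X=\prod_iX_i$ and $Y=\prod_iY_i$, where $x$ and $y$ are adjacent if they are adjacent in every component. Set
$$V=Y\times\Omega^{[m]\times[R]}.$$
The group of $(y,z)$ is obtained by shifting all colors of $z$ by a common element of $\mathbb Z_k$. A random tuple of $G_j$ is generated as follows.

1. Draw a uniform $x\in X$ and independent uniform neighbors $y^1,\dots,y^k$.
2. Independently for each $(i,a)$, draw the column $(w^p(i,a))_{p\in[k]}$ from $\nu$ if $i\le j$, and uniformly from $\Omega^k$ otherwise.
3. Output $((y^p,z^p))_{p\in[k]}$, where $z^p(i,\pi_{x_iy_i^p}(a))=w^p(i,a)$.

By biregularity, this is the uniform distribution on a multiset of polynomial size, and (a) holds.

For (b), take $\sigma$ and $Y_j'$ for the $j$th game. Put $(y,z)$ in $T_0$ if $y_j\notin Y'_j$ or the entry $z(j,\sigma(y_j))$ is wild. Partition the other vertices by the color of that entry. Then $|T_0|\le(\zeta+1/Q)|V|\le\varepsilon|V|$, and the claim on groups is immediate. If a tuple of $G_j,\dots,G_m$ avoids $T_0$, its $k$ relevant entries form the column $(j,\sigma(x_j))$. This column is drawn from $\nu$ and has no wild entry, so its colors are distinct.

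For (c), let $g_y$ be the function $F(y,\cdot)$ averaged over the coordinates $(i,a)$ with $i>j$. Let $f_x$ be the average of $g_y$ over the neighbors $y$ of $x$, with coordinates permuted as in step 3. The expectation in (c) equals $\mathbb E_x\mathbb E_w\prod_pf_x(w^p)$. At least a fraction $\varepsilon/2$ of the functions $f_x$ have mean at least $\varepsilon/2$.

Fix $i\le j$. Let $b_i$ be the fraction of $x$ for which $\mathrm{Inf}^\theta_{(i,a)}(f_x)>\xi$ for some $a$, and label each such $x$ by such an $a$. By convexity, at least a fraction $\xi/2$ of its neighbors $y$ satisfy $\mathrm{Inf}^\theta_{(i,\pi_{x_iy_i}(a))}(g_y)\ge\xi/2$. Label each $y$ by a uniformly random $a'$ with $\mathrm{Inf}^\theta_{(i,a')}(g_y)\ge\xi/2$. There are at most $2\ell/\xi$ candidates. Undefined labels are arbitrary.

In expectation, these labels satisfy the $i$th permutation on at least a fraction $b_i\xi^2/(4\ell)$ of the product edges. A random product edge consists of independent random edges of the $m$ games. By fixing the edges of the other games, we obtain a labeling of game $i$ with at least this value. Hence, $b_i\le4\ell\zeta/\xi^2$ and $\sum_ib_i\le\varepsilon/4$.

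The Fact therefore applies to at least a fraction $\varepsilon/4$ of the functions $f_x$, which proves (c). ∎

### A.3 Encoding by Fixed Constraints

**Lemma 3.** *Assume UGC. For all $d\ge2$ and $0<\varepsilon\le1/20$, there is a set $\Sigma$ of width $d$, consisting of FDs if $d=2$, such that the following holds for every fixed $m$.*

*From formulas $\psi,\varphi_1,\dots,\varphi_m$, one can compute in polynomial time a nonempty database $H$. Write $n=|H|$. If $\psi$ is satisfiable, it has a certificate of polynomial length, depending only on $\psi$, with which one can also compute in polynomial time databases $W^0\supseteq\dots\supseteq W^m\supseteq H$. They satisfy:*

- *(a) $\tau(H)\ge n/d$. If $\psi$ is unsatisfiable, then $\tau(H)\ge(1-2\varepsilon)n$.*
- *(b) If $\psi$ is satisfiable, then $\tau(H)\le(1/d+\varepsilon)n$ and $\tau(W^0)\le n$.*
- *(c) If $\psi$ is satisfiable and $\varphi_j$ is the first satisfiable formula among the $\varphi_i$, then there is an optimal run $(D,D')$ with $W^j\subseteq D'\subseteq D\subseteq W^{j-1}$ and*
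$$\tau(D')\le\Big(\frac1d+3\varepsilon\Big)n,\qquad |D\setminus D'|\ge\Big(\frac{d-2}{d}-6\varepsilon\Big)n .$$

*Moreover, $\tau$ is additive over unions of databases with disjoint sets of values.*

*Proof.* Let $r=d-1$. Choose $\beta$ to satisfy Lemma 2 for $k=d$ and, if $d\ge3$, also for $k=r$. Put $C=\lceil d/(\varepsilon\beta)\rceil$.

**The constraints.** We use a relation $\mathit{Core}(\mathit{Id},A_1,P_1,\dots,A_C,P_C)$. For each $c\in[C]$, a DC forbids $d$ core facts that agree on $A_c$ and have pairwise distinct values of $P_c$. For $d=2$, this is the FD $A_c\to P_c$.

For $d\ge3$, we add a relation $\mathit{Switch}$. A switch fact holds a serial number and a list of $C$ tuples, each consisting of $r$ core identifiers. For each $c\in[C]$, a DC forbids a switch fact together with core facts carrying all identifiers in its $c$th tuple.

Every DC has $d$ atoms, and they are connected by equalities. This gives additivity.

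**The base database.** Apply Lemma 2 to $\psi$ alone with $k=d$, obtaining $V$ and $G=G_1$. An *incidence* of $v\in V$ is a pair $(e,p)$ such that $v$ is the $p$th entry of $e\in G$. Here, repeated tuples of $G$ have different names. Every vertex has $\Delta=d|G|/|V|$ incidences.

For each $v$ and each sequence $(e_1,p_1),\dots,(e_C,p_C)$ of its incidences, the database $B$ has a fact $\mathit{Core}(\mathit{id},e_1,p_1,\dots,e_C,p_C)$ with a fresh identifier. We say that this fact belongs to $v$.

Let $S\subseteq B$ be consistent. For each $c$ and $e$, there is a position $p$ such that no fact of $S$ has $(A_c,P_c)=(e,p)$. Choose one such incidence and call it *$c$-missing*. Every incidence occurs equally often as $(A_1,P_1)$ in $B$, so $|B\setminus S|\ge|B|/d$.

Now suppose that $\psi$ is unsatisfiable. Let $u(v)$ be the sum over $c$ of the fraction of the incidences of $v$ that are $c$-missing. At most a fraction $\exp(-u(v))$ of the facts of $v$ lie in $S$. Let $A=\{v\mid u(v)\le\ln(1/\varepsilon)\}$. If $|A|\ge\varepsilon|V|$, then at least $\beta|G|$ tuples lie inside $A$, and so
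$$|V|\ln(1/\varepsilon)\ \ge\ \sum_{v\in A}u(v)\ \ge\ \frac{C\beta|G|}{\Delta}\ \ge\ \frac{|V|}{\varepsilon},$$
which is false. Hence, $|A|<\varepsilon|V|$ and $|S|\le2\varepsilon|B|$.

If $\psi$ is satisfiable, its certificate is the partition of Lemma 2(b). It induces a partition $B_0,\dots,B_d$ of $B$, with $|B_0|\le\varepsilon|B|$ and $|B_1|=\dots=|B_d|$. Each conflict contains a fact of every vertex of some $e\in G$. Therefore, $B_0\cup B_p$ covers $B$ for every $p\in[d]$.

For $d=2$, take $H=W^0=\dots=W^m=B$, with $D=D'=B$ in (c). This completes that case. From now on, $d\ge3$.

**The switches.** Apply Lemma 2 to $\varphi_1,\dots,\varphi_m$ with $k=r$, obtaining $V'$ and $G'_0,\dots,G'_m$. Let $H$ consist of one copy of $B$ for each group of $V'$, on disjoint values. Then $n\ge1/\varepsilon$, and the bounds on $\tau(H)$ follow by additivity.

Given the certificate, order each group of $V'$. If $v$ is the $p$th member of its group, let $B(v)$ be the set $B_p$ in the copy of that group. These sets are disjoint and of equal size. Their union $U$ satisfies
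$$(r/d-\varepsilon)n\le|U|\le rn/d .$$
An *$i$-edge* is a tuple in $B(v_1)\times\dots\times B(v_r)$ for some $(v_1,\dots,v_r)\in G'_i$. A random $i$-edge is obtained by making both choices uniformly.

For each $i=0,\dots,m$ and each list of $C$ $i$-edges, create $n$ switch facts of *level* $i$ that hold this list. All serial numbers are distinct. Let $W^j$ consist of $H$ and the switch facts of levels $j,\dots,m$. Since $H$ covers $W^0$, item (b) holds.

**The optimal run.** Let $j$ be as in (c), and let $T'_0,\dots,T'_r$ be the partition for $\varphi_j$. The set $T'_0\cup T'_1$ meets every group and every tuple of $G'_j,\dots,G'_m$. Hence, the copies of $B_0$, together with the sets $B(v)$ for $v\in T'_0\cup T'_1$, cover $W^j$. This gives
$$\tau(W^j)\le\varepsilon n+(\varepsilon+1/r)|U|\le(1/d+2\varepsilon)n.$$

Let $s=\lfloor((d-2)/d-4\varepsilon)n\rfloor$. Draw $s$ independent lists, each of $C$ independent random $(j-1)$-edges. Represent them by a set $M$ of $s$ distinct switch facts of level $j-1$.

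Fix $A\subseteq U$ with $|A|\ge\varepsilon n$. By Lemma 2(c), applied to $F(v)=|A\cap B(v)|/|B(v)|$, a random $(j-1)$-edge lies inside $A$ with probability at least $\beta$. So the probability that at least $\varepsilon n$ facts of $M$ list no edge inside $A$ is at most
$$2^n(1-\beta)^{C\varepsilon n}\le2^n\exp(-dn).$$
There are at most $2^n$ sets $A$, and $4\exp(-d)<1$. We can therefore fix $M$ so that this event occurs for none of them.

Put $D=W^j\cup M$, and let $Z$ be a minimum cover of $D$. Then
$$|Z|\le s+(1/d+2\varepsilon)n\le|U|-\varepsilon n .$$
Thus, $A=U\setminus Z$ has at least $\varepsilon n$ facts. Every switch fact that lists an edge inside $A$ must be in $Z$, so $|Z\cap M|\ge s-\varepsilon n$.

Let $D'=D\setminus(Z\cap M)$. This is an optimal run, and $\tau(D')=|Z|-|Z\cap M|\le(1/d+3\varepsilon)n$. Since $\varepsilon n\ge1$, the bound on $|D\setminus D'|$ also follows. ∎

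### A.4 Applying the Measure

The following is a standard use of the minimax theorem [10, 12]. We regard malformed strings as unsatisfiable formulas.

**Lemma 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every polynomial $p$ and constant $\gamma>0$, there are a length $t$ and distributions $\mu_1$ and $\mu_0$, on satisfiable and unsatisfiable formulas of length $t$ respectively, that no circuit of size $p(t)$ distinguishes with advantage at least $\gamma$.*

*Proof.* Suppose otherwise, and take any $t$ for which both kinds of formulas exist. One player picks a satisfiable $\psi$ and an unsatisfiable $\varphi$. The other picks a circuit $\Gamma$ of size $p(t)$, or its negation, and receives $\Gamma(\psi)-\Gamma(\varphi)$. This game has value at least $\gamma$. Hence, for some distribution on circuits, the acceptance probability of every satisfiable formula exceeds that of every unsatisfiable formula by at least $\gamma$. By Hoeffding's inequality and a union bound, a threshold of $O(t/\gamma^2)$ sampled circuits decides satisfiability at length $t$. This contradicts the assumption. ∎

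*Proof of Theorem 2.* Choose rational numbers $\lambda_1,\lambda_2\in(0,1)$ with
$$\mathrm{low}_d(\rho)<\lambda_1<\mathrm{low}_d(\rho)+\eta/2,\qquad \mathrm{up}_d(\rho)-\eta/2<\lambda_2<\mathrm{up}_d(\rho).$$
Then $d\lambda_1/(1+(d-1)\lambda_1)>\rho$ and $\lambda_2/(d-\lambda_2)<\rho$. These are the cases $\varepsilon=0$ of the inequalities
$$\frac{(1-2\varepsilon)\lambda_1}{(1-2\varepsilon)\lambda_1+(\frac1d+\varepsilon)(1-\lambda_1)}>\rho,\tag{2}$$
$$\frac{(\frac1d+3\varepsilon)\lambda_2}{(\frac1d+3\varepsilon)\lambda_2+(1-2\varepsilon)(1-\lambda_2)+(\frac{d-2}d-6\varepsilon)\lambda_2}<\rho.\tag{3}$$
Fix $\varepsilon>0$ small enough that both hold with positive denominators, and take $\Sigma$ from Lemma 3.

Now let $\mathcal I$ be given, with continuity constant $\delta$. Choose $m$ such that $\kappa:=(d\delta)^{1/m}\le1+\eta/2$. In part $i$ of the theorem, we use $\lambda=\lambda_i$.

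**Blocks.** Given formulas $\psi_1,\dots,\psi_{m+1},\varphi_1,\dots,\varphi_m$, let $H_i$ be the database of Lemma 3 for $\psi_i,\varphi_1,\dots,\varphi_m$. Let $N=b^m\prod_i|H_i|$, where $b$ is the denominator of $\lambda$.

*Block* $i$ consists of copies of $H_i$, with $(1-\lambda)\lambda^{i-1}N$ facts in total for $i\le m$, and $\lambda^mN$ facts for $i=m+1$. Values and identifiers are tagged by their block and copy. The blocks after block $j$ have $\lambda^jN$ facts in total.

Each event below compares two values of $\mathcal I$. Once the indicated covers or certificates are fixed, it is decided by a circuit of polynomial size in the length of the formulas. Take a polynomial that bounds these sizes, and apply Lemma 4 with $\gamma=1/(2m^2)$. Draw all $\psi_i$ from $\mu_1$ and all $\varphi_i$ from $\mu_0$, independently.

Suppose that an event needs no cover or certificate for a particular formula. Switching that formula to the other distribution changes the probability of the event by less than $\gamma$. Otherwise, fixing all the other formulas, with their covers or certificates, would give a distinguishing circuit.

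**Part 1.** Fix a minimum cover of each possible $H_i$. For $j=0,\dots,m$, let $D_j$ be the union of all blocks, with these covers deleted from every copy in blocks $1,\dots,j$. Each $(D_{j-1},D_j)$ is an optimal run.

We have $\tau(D_0)\ge N/d$ and $\tau(D_m)\le\lambda^mN$. By Proposition 1,
$$\prod_{j=1}^m\frac{\mathcal I(D_j)}{\mathcal I(D_{j-1})}\le d\delta\lambda^m=(\kappa\lambda)^m .$$
So, for some fixed $j$, the event $\mathcal I(D_j)\le\kappa\lambda\,\mathcal I(D_{j-1})$ has probability at least $1/m$.

This event uses covers only for $H_1,\dots,H_j$. Switch $\psi_{j+1},\dots,\psi_{m+1}$ to $\mu_0$, one at a time. The probability stays above $1/m-m\gamma>0$. Take an outcome in which the event holds.

By Lemma 3, the run $(D_{j-1},D_j)$ deletes at most $(1/d+\varepsilon)(1-\lambda)\lambda^{j-1}N$ facts, and $\tau(D_j)\ge(1-2\varepsilon)\lambda^jN$. Its remaining work exceeds $\rho$ by (2). Its reading is at most $\kappa\lambda\le\mathrm{low}_d(\rho)+\eta$.

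**Part 2.** Start again from the original distributions, and fix a certificate for each satisfiable formula. Define two families of databases.

- For $j=0,\dots,m$, the database $D_j^-$ consists of the blocks $i>j$, with every copy of $H_i$ extended to its $W^j$.
- For $j=1,\dots,m$, the database $D_j^+$ consists of block $j$ without any extension, and the blocks $i>j$ with every copy extended to its $W^{j-1}$.

Then $D^-_{j-1}\supseteq D_j^+\supseteq D_j^-$. Moreover, $\tau(D_0^-)\le N$ and $\tau(D_m^-)\ge\lambda^mN/d$. Deletion monotonicity and Proposition 1 give
$$\prod_{j=1}^m\frac{\mathcal I(D^-_j)}{\mathcal I(D^+_j)}\ \ge\ \frac{\mathcal I(D^-_m)}{\mathcal I(D^-_0)}\ \ge\ (\lambda/\kappa)^m .$$
So, for some fixed $j$, the event $\mathcal I(D_j^-)\ge(\lambda/\kappa)\,\mathcal I(D_j^+)$ has probability at least $1/m$.

This event uses certificates only for $\psi_{j+1},\dots,\psi_{m+1}$. Switch $\psi_j$ to $\mu_0$, and then $\varphi_j$ to $\mu_1$. The probability remains positive. Take an outcome in which the event holds. In it, $\varphi_j$ is the first satisfiable formula among the $\varphi_i$.

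Combine the deletion of a minimum cover of block $j$ with the run of Lemma 3(c) in every copy of every later block. By additivity, this is an optimal run $(D,D')$, and $D_j^-\subseteq D'\subseteq D\subseteq D_j^+$. It satisfies
$$\tau(D')\le\Big(\frac1d+3\varepsilon\Big)\lambda^jN,\qquad |D\setminus D'|\ge(1-2\varepsilon)(1-\lambda)\lambda^{j-1}N+\Big(\frac{d-2}d-6\varepsilon\Big)\lambda^jN .$$
Its remaining work is below $\rho$ by (3). By deletion monotonicity, its reading is at least
$$\mathcal I(D_j^-)/\mathcal I(D_j^+)\ge\lambda/\kappa\ge\mathrm{up}_d(\rho)-\eta.\qquad∎$$

## B Proof of Theorem 3

We combine a packing construction in the style of [6, 7] with the pruning of partial assignments, as in [17].

Suppose that such a measure $\mathcal I$ exists, and take $L$ from Proposition 1. Put $r=d-1$. A hypergraph with nonempty edges of size at most $r$ is stored as a database over $V$ and $E$, with entries repeated in short edges. In a cover, an $E$-fact can be replaced by one of its vertices. Hence, $\tau$ is the number of vertices minus the maximum size of a set that contains no edge (an *independent* set).

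Let $\varphi$ be a formula with three literals per clause, and let $n$ be its total number of variables and clauses. Its standard graph has an edge between the two literals of each variable and a triangle for each clause. Each triangle vertex is also adjacent to the negation of its literal. Independent sets have at most $n$ vertices. The sets of literal vertices that extend to an independent set of size $n$ are exactly the satisfying assignments.

Call a partial assignment *good* if it extends to a satisfying one. Since $r-1-\gamma>0$, we can choose an integer $t$, polynomial in $n$, such that
$$t^{\,r-1-\gamma}>(L/c)(3n+r)^{1+\gamma}.\tag{4}$$
Suppose that we are given $t^r$ partial assignments $u_a$, indexed by $a\in[t]^r$ in lexicographic order. We show how to find one that is not the first good one.

For $p\in[r]$ and $i\in[t]$, create a *cell* $(p,i)$ containing an anchor vertex $b_{p,i}$. Each cell $(1,i)$ also contains a copy of the standard graph. Add the following edges.

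- Join every two vertices that lie in different cells with the same $p$.
- For each $a$, and each literal vertex $v$ of cell $(1,a_1)$ that $u_a$ falsifies, add $\{v,b_{2,a_2},\dots,b_{r,a_r}\}$.
- For each $a$, add the *blocking edge* $\{b_{1,a_1},\dots,b_{r,a_r}\}$.

There are $N\le t(3n+r)$ vertices. Delete the facts of the blocking edges one at a time, in the order of their indices.

At every stage, an independent set meets at most one cell for each $p$, so its size is at most $n+r$. This size is attained exactly when the blocking edge of some good $u_a$ has been deleted. Therefore, the deletion for the first good assignment lowers $\tau$. It is an optimal deletion, and it lowers $\mathcal I$ by at least $cN^{-\gamma}$.

The $t^r$ drops sum to at most the initial value of $\mathcal I$, which is at most $LN$. By (4), the smallest drop is at most $LN/t^r<cN^{-\gamma}$. We compute all the drops and discard the assignment with the smallest one. If the list had a good assignment, it still has one.

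To decide $\varphi$, start with the empty assignment. For each variable in turn, extend every listed assignment in both ways. While the list has at least $t^r$ members, apply the procedure to any $t^r$ of them. At the end, test the remaining total assignments. This takes polynomial time, so $\mathrm P=\mathrm{NP}$. ∎

## C Proof of Theorem 4

We first show that $h_K$ reacts to every optimal deletion. The proof is a fractional form of the crown argument [5, 1].

**Lemma 5.** *If $K>\tau(D)$ and $v$ belongs to a minimum cover of $D$, then $h_K(D)-h_K(D\setminus\{v\})\ge K^{2-d}$.*

*Proof.* Put $\omega=K^{2-d}$. The dual of the program for $h_K$ minimizes
$$\omega\sum_{u\in D}(1-p_u)+\sum_S2K^{1-|S|}q_S$$
over $0\le p_u\le1$ and $q_S\ge0$, where $1\le|S|\le d-1$, subject to
$$\sum_{u\in e}p_u\le\sum_{S\subseteq e}q_S\qquad\text{for all }e\in\mathcal E(D).\tag{5}$$
Take optimal solutions $y$ and $(p,q)$, and let $P=\{u\mid p_u>0\}$. Complementary slackness gives the following.

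- If $u\in P$, then $y[u]\le\omega$.
- If $q_S>0$, then $y[S]=2K^{1-|S|}\ge2\omega$. In particular, $S\cap P=\emptyset$.
- If $y_e>0$, then (5) is an equality.

Let $T$ be any minimum cover. We show that $T\cap P=\emptyset$. Let $\mathcal S$ be the family of sets $S$ with $q_S>0$ and $S\cap T=\emptyset$.

Take $S\in\mathcal S$. Every member of $\mathcal E(D)$ meets $T$. If $|S|\le d-2$, then
$$y[S]\le\sum_{t\in T}y[S\cup\{t\}]\le2|T|K^{-|S|}<2K^{1-|S|},$$
a contradiction. Hence, $|S|=d-1$. Every $e\supseteq S$ with $y_e>0$ is thus $S\cup\{t\}$ for some $t\in T$. Equality in (5) gives $p_t\ge q_S>0$, so $t\in P$. Since $e$ determines $S=e\setminus T$, we obtain
$$2\omega|\mathcal S|=\sum_{S\in\mathcal S}y[S]\le\sum_{t\in T\cap P}y[t]\le\omega|T\cap P|.$$

A conflict that avoids $T\setminus P$ meets $P$. By (5), it contains a set $S$ with $q_S>0$. This set avoids both $P$ and $T\setminus P$, so $S\in\mathcal S$. Consequently, $T\setminus P$ together with one fact from each member of $\mathcal S$ is a cover. Its size is at most $|T|-|T\cap P|/2$, and so $T\cap P=\emptyset$.

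In particular, $p_v=0$. The restriction of $(p,q)$ to $D\setminus\{v\}$ is dual feasible, and its value is at most $h_K(D)-\omega$. ∎

*Proof of Theorem 4.* Both linear programs have polynomial size and depend only on which subsets are inconsistent. Hence, $\mathcal J$ is tractable and invariant under equivalence of constraints.

If $y$ is feasible for $h_K$ and $x$ is optimal for $\tau^*$, then
$$\sum_vy[v]\le d\sum_ey_e\le d\sum_ey_e\,x(e)=d\sum_vx_v\,y[v]\le2d\tau^*.$$
Thus, $0\le h_K\le2d\tau^*$. This proves item 2 and positivity, and shows that $\mathcal J$ vanishes on consistent databases.

Next, compare an instance with one obtained from it by deleting facts or by weakening the constraints within width $d$. We mark the second instance by primes, so that $\mathcal E'\subseteq\mathcal E$. Put
$$\Delta=\tau^*-\tau^{*\prime}\ge0,\qquad g=h_K-h'_K\ge0.$$
Note that $K-K'=d\Delta$.

Raising the parameter does not raise $h'$. Conversely, multiplying a solution for $K'$ by $(K'/K)^{d-2}$ gives a solution for $K$, whose value is multiplied by the same factor. Therefore,
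$$0\le h'_{K'}-h'_K\le(d-2)\,\frac{K-K'}{K}\,h'_{K'}\le2d^2\Delta,$$
where the last step uses $h'_{K'}\le2d\tau^{*\prime}\le2K$. Since $\alpha\le1/(4d^2)$, we conclude that
$$\Delta/2+\alpha g\ \le\ \mathcal J-\mathcal J'\ \le\ \Delta+\alpha g.\tag{6}$$
This proves monotonicity and deletion monotonicity.

Consider the deletion of one fact $v$. Then $\Delta\le1$. Also $g\le2d$, because the sets containing $v$ have total weight at most $2$ and each has at most $d$ facts. By (6), the drop is at most $2$. On the other hand, an inconsistent database has a fact with $x_v\ge1/d$, whose deletion lowers $\mathcal J$ by at least $1/(2d)$. This gives progression and continuity with constant $4d$, completing item 1.

Finally, an inconsistent $D$ satisfies $\tau(D)<K\le(d+1)\tau(D)$. For an optimal deletion, Lemma 5 gives $g\ge K^{2-d}$, and item 3 follows from (6). ∎
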